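\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\allowdisplaybreaks[4]

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{example}{\textbf{Example}}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mbb}[1]{\mathbb{#1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\DB}{D^{\mathsf{B}}}
\newcommand{\DL}{D^{\mathsf{L}}}

\title{Multi-Message PIR with Queries Blind to the\\ Side Information: The Linear Capacity\\ in the Limit of Large Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user who privately holds $M$ of $K$ files wants to retrieve $P$ other files privately from $N\ge2$ non-colluding servers. The optimal download is known when the number $k=K-M$ of unknown files is at most $2P$ or is a multiple of $P$. In those regimes it is attained by linear schemes whose queries are \emph{blind}, meaning that they do not depend on which files the user holds. We bound the optimal load of blind linear schemes in all remaining cases. For every $k\ge 2P$ it lies within $4P/K$ of $(1-N^{-k/P})/(1-N^{-1})$, so this expression is its exact limit as $M\to\infty$, even when the exponent is fractional. Outside the two known regimes, we also construct non-blind linear schemes that beat this limit by a margin independent of $M$. Hence, for blind linear schemes, side information of every size $M$ is equivalent to deleting $M$ files from the library if and only if $k\le 2P$ or $P$ divides $k$. The converse combines a Kruskal--Katona inequality for subspaces with an induction along the Euclidean algorithm.
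\end{abstract}

\section{Introduction}
In private information retrieval (PIR), a user downloads files from several servers while hiding from each server which files it wants \cite{Chor}. Sun and Jafar \cite{SunJafar} found the smallest download needed for one file. For $P$ files out of $K$, Banawan and Ulukus \cite{BU} found it when $K\le 2P$ or $P$ divides $K$, and left a gap otherwise. Later work gave simpler schemes \cite{WHS22,WHS25} and, by optimizing over schemes built from sums of symbols, better rates in some of the open cases \cite{HWS}.

Kadhe \emph{et al.} \cite{Kadhe} let the user hold $M$ files in advance, and solved the single-server problem in which the identities of these files must also be hidden. Chen, Wang and Jafar \cite{CWJ} solved the multi-server problem for $P=1$. Shariatpanahi, Siavoshani and Maddah-Ali \cite{SSM} treated several requests. With $k=K-M$, they showed that the optimal load per requested symbol is $1+\frac{k-P}{NP}$ for $k\le 2P$, and is
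\begin{equation}\label{eq:Dstar}
D^\star \triangleq \frac{1-N^{-k/P}}{1-N^{-1}}
\end{equation}
when $k/P$ is an integer. Both values are those of a library of $k$ files without side information. They conjectured that such a \emph{library reduction} holds in every PIR problem. For fractional $k/P>2$, their lower bound interpolates \eqref{eq:Dstar} linearly between consecutive integers, and so lies strictly below it.

The schemes of \cite{CWJ,SSM} share a useful feature. The user forms its queries as if it had no side information, and the servers compress their answers with a fixed code. We call such queries \emph{blind}. They can be sent before the user knows which files it will hold, and the same answers serve all users with the same request and any $M$ other files. Moreover, even if all servers pool their queries, they learn nothing about the side information beyond what the request implies. Non-blind schemes have been used to shorten the files \cite{Erhili} and to handle coded side information \cite{Kazemi}, but in the regimes solved in \cite{CWJ,SSM} blindness costs no download.

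In this paper we ask what blind linear schemes can achieve outside those regimes. We prove that for all $k\ge2P$ their optimal load is within $4P/K$ of \eqref{eq:Dstar}. This determines it exactly as $M\to\infty$, with no divisibility condition. We then show that non-blind queries do strictly better than this limit in every case left open by \cite{SSM}. The two regimes of \cite{SSM} are therefore precisely those in which library reduction holds for blind linear schemes. Our converse needs linearity, and we do not settle the conjecture for unrestricted schemes.

The converse uses two classical ideas. One is the proof of the Kruskal--Katona bound \cite{Kruskal,Katona} that separates vertices of high and low degree, as in \cite{Keevash}. The other is the filtration of Harder and Narasimhan \cite{HN}, which performs this separation for subspaces. The achievable scheme builds on the sums of \cite{SunJafar,BU} and the outer code of \cite{CWJ,SSM}. Its exterior-algebra form is related to the sign structure of private computation \cite{SJPC} and to determinant codes for storage \cite{EM,DLW}.

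Section~\ref{Sec:Setup} gives the model and Section~\ref{Sec:Main} the results. Achievability is proved in Section~\ref{Sec:Ach} and the converse in Section~\ref{Sec:Conv}. Section~\ref{Sec:Concl} lists what remains open.

\section{Problem Setup}\label{Sec:Setup}
Each of $N\ge2$ servers stores $K$ independent files $W_1,\dots,W_K$, uniform on $\mbb F^L$, where $\mbb F$ is any fixed finite field. The user holds $W_{\mc S}$ and wants $W_{\mc P}$. Here $\mc S,\mc P\subseteq[1:K]$ are disjoint, $|\mc S|=M$ and $|\mc P|=P\ge1$. Throughout,
\[
k\triangleq K-M\ge P,\qquad \theta\triangleq N^{-1/P}.
\]
The user draws discrete random queries $Q_1,\dots,Q_N$, independent of the files, from a distribution that may depend on $(\mc S,\mc P)$. Server $n$ sees only $Q_n$ and returns a function $A_n$ of $Q_n$ and the files. As in \cite{SSM}, every scheme must meet two constraints.
\begin{itemize}
\item \emph{Privacy:} for each $n$, the distribution of $Q_n$ does not depend on $(\mc S,\mc P)$.
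\item \emph{Decodability:} for each $(\mc S,\mc P)$, the queries, the answers and $W_{\mc S}$ determine $W_{\mc P}$.
\end{itemize}
The \emph{load} is $\frac1{PL}\sum_n H(A_n|Q_n)$, with entropy in $|\mbb F|$-ary units. Our schemes have answers of fixed length, so all results also hold if $H(A_n)$ is used instead, as in \cite{SSM}.

A scheme is \emph{linear} if
\[
A_n=\sum_{i=1}^K G_{n,i}W_i
\]
for matrices $G_{n,i}$ over $\mbb F$ determined by $Q_n$. The file length is arbitrary, and the answer length may vary with the query. A scheme is \emph{blind} if the joint distribution of $(Q_1,\dots,Q_N)$ depends on $\mc P$ only.

We write $\DL(N,K,P,M)$ for the infimum of the load over linear schemes, and $\DB(N,K,P,M)$ for the infimum over blind linear schemes. The corresponding capacities are their reciprocals. For $M=0$ every scheme is blind. Fixing $\mc S$ and setting $W_{\mc S}=0$ turns any linear scheme into one for $k$ files, so
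\begin{equation}\label{eq:order}
\begin{aligned}
\DB(N,k,P,0)&\le \DL(N,K,P,M)\\
&\le \DB(N,K,P,M).
\end{aligned}
\end{equation}

\section{Main Result}\label{Sec:Main}
\begin{thm}\label{thm:main}
Let $k\ge 2P$ and $m=\lfloor k/P\rfloor$. For every $M\ge0$,
\begin{equation}\label{eq:main}
D^\star-\frac{4P}{K\,N^{m-2}}\;\le\;\DB(N,K,P,M)\;\le\;D^\star .
\end{equation}
In particular, for fixed $N$, $P$ and $k\ge2P$,
\[
\lim_{M\to\infty}\DB(N,k+M,P,M)=\frac{1-N^{-k/P}}{1-N^{-1}} .
\]
\end{thm}

The limit can be irrational. For $N=2$, $P=2$ and $k=5$ it is $2-2^{-3/2}\approx1.64645$, while the lower bound of \cite{SSM} is $13/8=1.625$. Without blindness the limit can be beaten.

\begin{thm}\label{thm:sighted}
Suppose that $k>2P$ and $P$ does not divide $k$. There is a $\delta>0$, depending only on $N$, $P$ and $k$, such that for every $M\ge0$
\[
\DL(N,k+M,P,M)\le D^\star-\delta .
\]
\end{thm}

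\begin{cor}\label{cor}
For fixed $N\ge2$ and $k\ge P$, the following are equivalent.
\begin{enumerate}
\item $k\le2P$, or $P$ divides $k$.
\item $\DB(N,k+M,P,M)=\DB(N,k,P,0)$ for all $M$.
\item $\DB(N,k+M,P,M)=\DL(N,k+M,P,M)$ for all $M$.
\end{enumerate}
If the first statement fails, both equalities fail for all sufficiently large $M$.
\end{cor}
\begin{proof}
Under the first statement, $\DB$ does not depend on $M$. This is the result of \cite{SSM}, and it is recovered in Sections~\ref{Sec:AchBlind} and~\ref{Sec:ConvOld}. Both equalities then follow from \eqref{eq:order}. Otherwise their left sides tend to $D^\star$ by Theorem~\ref{thm:main}, and their right sides are at most $D^\star-\delta$ by Theorem~\ref{thm:sighted}.
\end{proof}

Note that the error in \eqref{eq:main} is governed by the full library size $K$ and not by $k$. A blind query has to work for every choice of side information at once, and the converse uses all these choices together. Applied with $M=0$ and combined with \eqref{eq:order}, Theorem~\ref{thm:main} also gives $\DL\ge D^\star-4P/(kN^{m-2})$ for all linear schemes with $k\ge 2P$.

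\section{The Achievability Proof}\label{Sec:Ach}
We first describe the counting in the smallest open case.

\begin{example}
Let $N=2$, $P=2$ and $k=5$. For every nonempty set $B$ of files, each server forms $\alpha_{|B|}$ sums, each containing one symbol from every file in $B$. The unrequested symbols form the same partial sums at both servers, but these partial sums are attached to different requested symbols. The user learns a partial sum if it appears alone at one of the servers.

Take $\alpha_s$ proportional to $(1-d)^sd^{K-s}$, so that a fraction $d^t$ of all sums (counting empty ones) avoids any given $t$ files. If $d^2\ge1/2$, every partial sum can appear alone somewhere. After the side information is removed, the two servers together supply $2(1-d^2)$ units of requested data and $1-d^3$ units of interference. An outer code brings the load to
\[
1+\frac{1-d^3}{2(1-d^2)},
\]
which tends to $2-2^{-3/2}$ as $d^2\downarrow1/2$. The queries never use $\mc S$.

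If the library has only five files, one can instead take $(\alpha_1,\dots,\alpha_5)=(12,5,2,1,0)$; compare \cite{HWS}. This gives $164$ requested symbols and $106$ interfering ones, hence the smaller load $135/82\approx1.64634$. The construction below carries this load over to every $M$, using queries that depend on $\mc S$. \hfill$\square$
\end{example}

One scheme covers both cases. Let $\kappa\in\{k,K\}$, and for nonnegative weights $\alpha_1,\dots,\alpha_\kappa$ put
\begin{align*}
a(t)&\triangleq\sum_{s=1}^{\kappa}\alpha_s\left[\binom{\kappa}{s}-\binom{\kappa-t}{s}\right],\\
\beta_s&\triangleq\sum_{j=0}^P\binom Pj\alpha_{s+j},\qquad 1\le s\le\kappa-P.
\end{align*}

\begin{lemma}\label{lem:scheme}
Suppose that the weights are rational, not all zero, and
\begin{equation}\label{eq:feas}
\beta_s\le N\alpha_s\ \ (1\le s\le\kappa-P),\qquad Pa(1)\le Na(P).
\end{equation}
Then some linear scheme has load at most
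\begin{equation}\label{eq:load}
1+\frac{a(k-P)}{Na(P)} .
\end{equation}
If $\kappa=K$, this scheme is blind.
\end{lemma}

\begin{proof}
Scale the weights to be integer multiples of $P!$. Let $\mbb K$ be a sufficiently large finite extension of $\mbb F$, and regard each file as a vector in $\mbb K^{\ell}$ with $\ell=Na(P)/P$. All maps below are $\mbb K$-linear, hence $\mbb F$-linear.

\emph{Public subspaces.} Fix $v_1,\dots,v_K\in\mbb K^\kappa$, any $\kappa$ of which are independent. Writing $\bigwedge^s$ for the $s$th exterior power of $\mbb K^\kappa$, define
\begin{align*}
\mc A&=\textstyle\bigoplus_{s=1}^\kappa \bigwedge^s\otimes\,\mbb K^{\alpha_s},\\
X_i&=\textstyle\bigoplus_{s=1}^\kappa \big(v_i\wedge\bigwedge^{s-1}\big)\otimes\mbb K^{\alpha_s}\subseteq\mc A .
\end{align*}
Let $\mc K=[1:K]$ if $\kappa=K$, and $\mc K=[1:K]\setminus\mc S$ if $\kappa=k$. The vectors $v_i$, $i\in\mc K$, form a basis. Their wedge products give coordinates in which
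\[
\mc A=\bigoplus_{\varnothing\ne B\subseteq\mc K}\mc A_B,\qquad X_i=\bigoplus_{B\ni i}\mc A_B\quad(i\in\mc K),
\]
where $\dim\mc A_B=\alpha_{|B|}$. Thus $X_{\mc U}\triangleq\sum_{i\in\mc U}X_i$ has dimension $a(|\mc U|)$ for $\mc U\subseteq\mc K$. Every $X_i$, $i\in[1:K]$, has dimension $a(1)\le\ell$.

\emph{Unrequested files.} For nonempty $B\subseteq\mc K\setminus\mc P$, call $\bigoplus_{J\subseteq\mc P}\mc A_{B\cup J}$ the \emph{block} of $B$. It has $\beta_{|B|}$ coordinates, which we list with those of $\mc A_B$ first. By \eqref{eq:feas} there are $N$ permutations of the list, depending only on $|B|$, such that every coordinate is moved into $\mc A_B$ by at least one of them. Let $g_n:\mc A\to\mc A$ apply the $n$th permutation in every block and fix all other coordinates. For $i\in\mc K\setminus\mc P$, the space $X_i$ is a sum of blocks, so $g_nX_i=X_i$.

\emph{Requested files.} Choose surjections $\rho_{n,i}:\mbb K^\ell\to X_i$ for $i\in\mc P$ such that
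\begin{equation}\label{eq:bij}
(w_i)_{i\in\mc P}\longmapsto\Big(\sum_{i\in\mc P}\rho_{n,i}w_i\Big)_{n=1}^N
\end{equation}
is a bijection onto $(X_{\mc P})^N$. Surjectivity alone is possible since $a(1)\le\ell$. Bijectivity alone is also possible: in each of the $N$ copies of $X_{\mc P}$, share the coordinates of each $\mc A_B$ equally among the members of $B\cap\mc P$, and map $w_i$ onto the $\ell$ coordinates given to $i$. Each requirement is therefore ensured by the nonvanishing of a nonzero polynomial, and over a large field they can all be met together.

\emph{Queries.} Independently for each file, the user draws a uniform invertible map $\Pi_i$ of $\mbb K^\ell$ if $i\in\mc P$, and a uniform surjection $R_i:\mbb K^\ell\to X_i$ otherwise. Server $n$ receives the maps
\[
R_{n,i}=\begin{cases}\rho_{n,i}\Pi_i,& i\in\mc P,\\ g_nR_i,& i\in\mc K\setminus\mc P,\\ R_i,& i\notin\mc K.\end{cases}
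\]
For every $(\mc S,\mc P)$ these are independent uniform surjections onto the public spaces $X_1,\dots,X_K$. Hence the scheme is private. If $\kappa=K$, the queries do not involve $\mc S$.

\emph{Decoding.} Server $n$ computes $Z_n=\sum_iR_{n,i}W_i$. Let $\mc U=[1:K]\setminus(\mc S\cup\mc P)$. Removing the terms of $W_{\mc S}$ leaves
\[
z_n=x_n+g_ny,\qquad x_n\in X_{\mc P},\quad y=\sum_{i\in\mc U}R_iW_i\in X_{\mc U}.
\]
The components of $z_1,\dots,z_N$ in the spaces $\mc A_B$ with $B\cap\mc P=\varnothing$ reveal every coordinate of $y$. This gives all the $x_n$, and then $W_{\mc P}$ by \eqref{eq:bij}.

\emph{Outer code.} Let $\mc Z$ be the space of all vectors $(x_n+g_ny)_n$ with $x_n\in X_{\mc P}$ and $y\in X_{\mc U}$. It depends only on $(\mc S,\mc P)$ and has dimension $Na(P)+a(k-P)$. Put
\[
\mc Z_n=\{z_n: z\in\mc Z,\ z_1=\dots=z_{n-1}=0\},\quad r_n=\dim\mc Z_n .
\]
Then $\sum_nr_n=\dim\mc Z$. Moreover, $r_n-a(P)$ counts the coordinates, in blocks with $B\cap\mc U\ne\varnothing$, that are first moved into $\mc A_B$ by $g_n$. So $r_n$ does not depend on $(\mc S,\mc P)$.

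Over a large field there is one public map $C_n:\mc A\to\mbb K^{r_n}$ that is injective on $\mc Z_n$ for all pairs $(\mc S,\mc P)$. Server $n$ sends $C_nZ_n$, from which the user obtains $C_nz_n$. If $z\in\mc Z$ and all $C_nz_n$ vanish, then $z_1,z_2,\dots$ vanish in turn. Thus $z$ is determined, and \eqref{eq:load} follows from $P\ell=Na(P)$.
\end{proof}

We apply the lemma to weights derived from
\[
\alpha_s(z)=(1-z)^sz^{\kappa-s},\qquad z\in\mbb C\setminus\{0\}.
\]
For these weights the binomial theorem gives
\begin{equation}\label{eq:geo}
\beta_s=z^{-P}\alpha_s,\qquad a(t)=1-z^t .
\end{equation}

\subsection{Analysis of the Blind Scheme}\label{Sec:AchBlind}
Take $\kappa=K$ and $z=d$, with $d\in[\theta,1)$ rational. By \eqref{eq:geo}, $\beta_s\le N\alpha_s$, and
\begin{equation}\label{eq:strict}
a(P)/a(1)=1+d+\dots+d^{P-1}>Pd^P\ge P/N .
\end{equation}
So \eqref{eq:feas} holds. As $d\downarrow\theta$, the bound \eqref{eq:load} tends to
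\begin{equation}\label{eq:alt}
1+\frac{1-\theta^{k-P}}{N-1}=D^\star .
\end{equation}
This is the upper bound of Theorem~\ref{thm:main}. The limiting geometric weights are those in the calculation of \cite[Sec.~IV-B]{SSM}. Taking instead $\alpha_1=1$ and all other weights zero gives $a(t)=t$ and the load $1+\frac{k-P}{NP}$ of \cite{SSM}.

\subsection{Analysis of the Non-Blind Scheme}
Let $P$ not divide $k$, and take $\kappa=k$. Put $\zeta=\theta e^{2\pi\mathrm i/P}$ and
\[
\alpha_s=(1+\epsilon)\,\alpha_s(\theta)-\epsilon\operatorname{Re}\alpha_s(\zeta),
\]
with $\epsilon>0$ small enough that all weights are positive. Since $\zeta^{-P}=\theta^{-P}=N$, \eqref{eq:geo} gives $\beta_s=N\alpha_s$ and
\[
a(t)=1-\theta^t-\epsilon\,\theta^t\big(1-\cos(2\pi t/P)\big).
\]
Hence $a(P)=1-1/N$ and $a(1)\le1-\theta$, so $Pa(1)<Na(P)$ by \eqref{eq:strict}. Also $a(k-P)<1-\theta^{k-P}$, so \eqref{eq:load} is strictly below \eqref{eq:alt}.

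The equations $\beta_s=N\alpha_s$ have integer coefficients, so their rational solutions are dense among the real ones. A nearby rational solution keeps all the strict inequalities. It does not depend on $M$, and Theorem~\ref{thm:sighted} follows from Lemma~\ref{lem:scheme}.

\section{The Converse Proof}\label{Sec:Conv}
An \emph{arrangement} $X=(X_1,\dots,X_K)$ is a list of subspaces of a finite-dimensional space over $\mbb F$. For a set or tuple $I$ of indices, let $X_I=\sum_{i\in I}X_i$. Juxtaposition of tuples denotes concatenation. We write
\[
\rk(Y|Z)\triangleq\dim Y-\dim(Y\cap Z)=\dim(Y+Z)-\dim Z .
\]
A \emph{quotient map} $\pi:\hat X\to X$ is a linear map of the ambient spaces with $\pi\hat X_i=X_i$ for all $i$.

Fix a blind linear scheme. Draw $\mc P$ uniformly and then draw the queries; by blindness, $\mc S$ need not be specified. Let $X^{(n)}_i$ be the column space of $G_{n,i}$. Let $\hat X_i$ be the column space of the matrix obtained by stacking $G_{1,i},\dots,G_{N,i}$. Projection onto the $n$th answer is a quotient map $\hat X\to X^{(n)}$. Define
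\[
f(t)=\frac1N\sum_{n=1}^N\E\dim X^{(n)}_{\mc T},\qquad F(t)=\E\dim\hat X_{\mc U}.
\]
Here $\mc T$ is a uniform $t$-subset of $[1:K]$ and $\mc U$ is a uniform $t$-subset of $[1:K]\setminus\mc P$, both drawn with fresh randomness.

\begin{lemma}\label{lem:basic}
With probability one, for all $J\subseteq\mc P$ and all sets $\mc U$ disjoint from $\mc P$ with $|\mc U|\le k-P$,
\begin{equation}\label{eq:direct}
\dim\hat X_{J\cup\mc U}=|J|L+\dim\hat X_{\mc U}.
\end{equation}
Moreover,
\begin{align}
F(t)&\ge f(t), && t\le k-P,\label{eq:Ff}\\
Nf(t)&\ge tL, && t\le P,\label{eq:small}\\
Nf(t+P)&\ge PL+F(t), && t\le k-P,\label{eq:chain}
\end{align}
and the load is at least $1+F(k-P)/(PL)$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Let $F^\star(t)=PL(1-\theta^t)/(N-1)$. Then $NF^\star(t+P)=PL+F^\star(t)$, and $1+F^\star(k-P)/(PL)=D^\star$ by \eqref{eq:alt}. From \eqref{eq:Ff} and \eqref{eq:chain}, for $t\le k-2P$,
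\begin{equation}\label{eq:rec}
F(t+P)-F^\star(t+P)\ge\frac{F(t)-F^\star(t)}{N}.
\end{equation}

\subsection{The Converse Argument for $k\le2P$ or $P\mid k$}\label{Sec:ConvOld}
If $k\le2P$, then \eqref{eq:Ff} and \eqref{eq:small} show that the load is at least $1+\frac{k-P}{NP}$. If $P$ divides $k$, iterating \eqref{eq:rec} from $F(0)=F^\star(0)=0$ shows that it is at least $D^\star$. These are the arguments of \cite{BU,SSM}, written in terms of ranks.

\subsection{The Converse Argument for the Remaining Cases}
Let $k=mP+r$ with $m\ge2$ and $1\le r<P$. We will prove
\begin{equation}\label{eq:goal}
F(P+r)\ge F^\star(P+r)-4\sigma,\qquad\sigma\triangleq LP^2/K .
\end{equation}
Applying \eqref{eq:rec} to this $m-2$ times gives the lower bound of Theorem~\ref{thm:main}.

Inequality \eqref{eq:chain} applies decodability to the whole interference space. We will apply it to a selected subspace instead. The difficulty is that a subspace selected from all $N$ queries is correlated with $\mc P$. The next lemma selects one whose projection to each server lies in a subspace computed from that server's query alone. For an arrangement $X$, let
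\[
\varphi_X(t)\triangleq\E\dim X_I,\qquad I\text{ uniform on }[1:K]^t .
\]

\begin{lemma}\label{lem:key}
Let $\Lambda=(N-1)/(1-\theta^r)$. There are a random seed $\omega$ and a rule that assigns a subspace $Y(X)\subseteq X_B$ to every arrangement $X$, tuple $B\in[1:K]^P$ and value of $\omega$, with the following properties. For every quotient map $\pi:\hat X\to X$, we have $\pi Y(\hat X)\subseteq Y(X)$ for all $(B,\omega)$, and
\begin{multline}\label{eq:key}
\E\big[\dim\hat X_B-\dim Y(\hat X)\big]+N\,\E\rk\big(Y(X)\,|\,X_I\big)\\
\le\Lambda\big[\varphi_{\hat X}(P+r)-\varphi_{\hat X}(P)\big].
\end{multline}
Here $B$ and $I$ are uniform on $[1:K]^P$, and $B,I,\omega$ are independent.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Draw $(B,\omega)$ independently of $\mc P$ and the queries. Put $\hat Y=Y(\hat X)$ and $Y_n=Y(X^{(n)})$. By \eqref{eq:direct}, $\hat X_{\mc P}\cap\hat X_B$ has dimension $L|\mc P\cap B|$. The dimension of a subspace is at most the sum of the dimensions of its $N$ projections, so
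\begin{align}
&PL+\dim\hat Y-L|\mc P\cap B|\le\dim(\hat X_{\mc P}+\hat Y)\notag\\
&\qquad\le\sum_{n=1}^N\Big[\dim X^{(n)}_{\mc P}+\rk\big(Y_n\,|\,X^{(n)}_{\mc P}\big)\Big].\label{eq:dec}
\end{align}
By privacy, $\mc P$ is independent of $(Q_n,B,\omega)$, which determines $X^{(n)}$ and $Y_n$. A uniform $P$-set can be coupled with a uniform $P$-tuple so as to contain its entries. Therefore, with $I$ a fresh uniform $P$-tuple,
\[
\E\rk\big(Y_n\,|\,X^{(n)}_{\mc P}\big)\le\E\rk\big(Y_n\,|\,X^{(n)}_{I}\big).
\]
Also $L\,\E|\mc P\cap B|\le\sigma$. Take expectations in \eqref{eq:dec}, and use \eqref{eq:key} for $\hat X\to X^{(n)}$, averaged over $n$ and over the queries. With $\bar\varphi=\E\varphi_{\hat X}$ this gives
\begin{multline}\label{eq:almost}
PL+\bar\varphi(P)-\sigma\\ \le Nf(P)+\Lambda\big[\bar\varphi(P+r)-\bar\varphi(P)\big].
\end{multline}

It remains to compare $\bar\varphi$ with $F$. Let a uniform $t$-tuple, $t\le k-P$, have $i$ distinct entries in $\mc P$ and $j$ distinct entries outside it. By \eqref{eq:direct}, $\bar\varphi(t)=\E[iL+F(j)]$. The increments of $F$ lie in $[0,L]$, while $\E\, i\le tP/K$ and $\E[t-i-j]\le\binom t2/K$. Hence
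\[
\bar\varphi(P+r)\le F(P+r)+2\sigma,\qquad\bar\varphi(P)\ge F(P)-\sigma/2 .
\]
Substituting in \eqref{eq:almost},
\begin{align*}
\Lambda F(P+r)&\stackrel{\text{(a)}}{\ge}PL+(\Lambda+1-N)F(P)-\tfrac{5\Lambda+3}{2}\sigma\\
&\stackrel{\text{(b)}}{\ge}(\Lambda+1)\frac{PL}{N}-4\Lambda\sigma\\
&=\Lambda\big[F^\star(P+r)-4\sigma\big].
\end{align*}
Step (a) uses $f(P)\le F(P)$. Step (b) uses $\Lambda>N-1\ge1$ and $F(P)\ge PL/N$, which follows from \eqref{eq:Ff} and \eqref{eq:small}. This proves \eqref{eq:goal} and completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions}\label{Sec:Concl}
For blind linear schemes and large side information, the formula that \cite{SSM} established for integer $(K-M)/P$ is the limiting optimal load at every ratio $(K-M)/P\ge2$. At fractional ratios above $2$ this limit exceeds the load of the reduced library, and queries that use the identity of the side information beat it. We have not determined the exact load at finite $M$ for these ratios. It also remains open whether nonlinear blind schemes obey the same limit, and whether library reduction holds exactly once blindness is dropped.

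\appendix
We prove Lemmas~\ref{lem:basic} and~\ref{lem:key}, followed by the three auxiliary lemmas on which the latter rests. All random tuples below have independent uniform entries from $[1:K]$, and are independent of each other and of all seeds.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Fix $\mc P$ and a realization of the queries that has positive probability. By blindness, this realization has positive probability for every $\mc S$ disjoint from $\mc P$. Given $\mc U$, choose $\mc S$ disjoint from $\mc P\cup\mc U$. A library supported on $\mc P\cup\mc U$ that produces zero answers cannot be distinguished from the zero library. By decodability it vanishes on $\mc P$. This proves \eqref{eq:direct}.

By privacy, $(\mc P,\mc U)$ is independent of each single $Q_n$. So $\mc U$, $\mc P\cup\mc U$, and a uniform $t$-subset $J$ of $\mc P$ are uniform subsets of $[1:K]$ of their respective sizes, each independent of $X^{(n)}$. For every set $I$,
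\[
\max_n\dim X^{(n)}_I\le\dim\hat X_I\le\sum_n\dim X^{(n)}_I .
\]
The left inequality with $I=\mc U$ gives \eqref{eq:Ff}. The right inequality with $I=J$ and with $I=\mc P\cup\mc U$, combined with \eqref{eq:direct}, gives \eqref{eq:small} and \eqref{eq:chain}. Finally $H(A_n|Q_n)=\E\dim X^{(n)}_{[1:K]}$, so the total download is at least $Nf(k)\ge PL+F(k-P)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We prove a more general statement by induction. A \emph{$(c,p)$-selector} consists of a random seed $\omega$ and a rule. To every arrangement $X$, tuples $C\in[1:K]^c$ and $B\in[1:K]^p$, and value of $\omega$, the rule assigns a subspace $Y(X)$ with
\[
X_C\subseteq Y(X)\subseteq X_{CB}.
\]
We require $\pi Y(\hat X)\subseteq Y(X)$ for every quotient map $\pi:\hat X\to X$ and all $(C,B,\omega)$. With $C$, $B$ and a $t$-tuple $I$ random, define
\begin{align*}
u(X)&=\E\big[\dim X_{CB}-\dim Y(X)\big],\\
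v_t(X)&=\E\rk\big(Y(X)\,|\,X_{CI}\big).
\end{align*}
The selector \emph{meets} a function $\Psi$ \emph{at level} $t$ if, for every quotient map $\hat X\to X$,
\begin{equation}\label{eq:meets}
u(\hat X)+\theta^{-t}v_t(X)\le\Psi(\hat X).
\end{equation}
Lemma~\ref{lem:raise} below shows that a function met by a $(c,p)$-selector at level $t\ge1$ is also met by one at each higher level.

Write $\Phi_{b,s}(\hat X)=\varphi_{\hat X}(b+s)-\varphi_{\hat X}(b)$. A quotient map cannot increase $\rk(X_B|X_J)$. So for random tuples $B$ and $J$ of lengths $s$ and $b$,
\begin{equation}\label{eq:raw}
\E\rk(X_B|X_J)\le\Phi_{b,s}(\hat X).
\end{equation}

\emph{Claim.} For all integers $p,s\ge1$, $c\ge0$ and $t\ge p$, the function
\[
\Psi=\theta^{-t}\,\frac{1-\theta^p}{1-\theta^s}\,\Phi_{c+t,s}
\]
is met by a $(c,p)$-selector at level $t+s$. If $p\ge s$, it is also met by one at level $t$.

Lemma~\ref{lem:key} is the case $c=0$, $p=t=P$, $s=r$, at level $t$, because $\theta^{-P}=N$. We prove the claim by induction on $p+s$. When $p\ge s$ it suffices to treat level $t$, by Lemma~\ref{lem:raise}.

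\emph{Case $p=s$.} Take $Y(X)=X_{CB}$. Then $u=0$, and \eqref{eq:raw} gives \eqref{eq:meets}.

\emph{Case $p>s$.} Apply the induction hypothesis with $(p,s,c,t)$ replaced by $(p-s,s,c+s,t-s)$. It gives a $(c+s,p-s)$-selector that meets
\[
\theta^{-t}\,\frac{\theta^s-\theta^p}{1-\theta^s}\,\Phi_{c+t,s}
\]
at level $t$. Split $B=B_1B_2$ with $B_1$ of length $s$, and run this selector on the tuples $CB_1$ and $B_2$. The result is a $(c,p)$-selector with the same $u$. Since $Y(X)\supseteq X_{CB_1}$,
\[
\rk(Y(X)|X_{CI})=\rk(X_{B_1}|X_{CI})+\rk(Y(X)|X_{CB_1I}).
\]
By \eqref{eq:raw}, the first term adds at most $\theta^{-t}\Phi_{c+t,s}$ to the bound. The total is $\Psi$.

\emph{Case $p<s$.} By the first case and Lemma~\ref{lem:raise}, some $(c,p)$-selector meets $\Psi_1=\theta^{-t}\Phi_{c+t,p}$ at level $t+s$. By the induction hypothesis for $(p,s-p,c,t+p)$, another meets
\[
\Psi_2=\theta^{-t}\,\frac{1-\theta^p}{\theta^p-\theta^s}\,\Phi_{c+t+p,\,s-p}
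\]
at the same level. Let the seed choose the first with probability $\lambda=(1-\theta^p)/(1-\theta^s)$, and the second otherwise. The mixture meets $\lambda\Psi_1+(1-\lambda)\Psi_2$. This equals $\Psi$, because $\Phi_{c+t,p}+\Phi_{c+t+p,s-p}=\Phi_{c+t,s}$.
\end{proof}

A \emph{monotone family} in a finite-dimensional space $V$ assigns a subspace $V_I$ to every tuple $I$, with $V_I\subseteq V_J$ whenever every entry of $I$ occurs in $J$. For a subspace $U\subseteq V$ let
\[
e_t(U)=\E\rk(U|V_I),\qquad I\text{ a random $t$-tuple}.
\]
For $U'\subseteq U$, a dimension count gives
\begin{equation}\label{eq:diff}
e_t(U)-e_t(U')=\E\dim\frac{U}{U'+(U\cap V_I)} .
\end{equation}
The following is the Kruskal--Katona inequality that we need.

\begin{lemma}\label{lem:KK}
Let $t\ge1$ and $d\ge0$. Suppose that a monotone family satisfies, for all subspaces $U\subseteq V$,
\begin{equation}\label{eq:hyp}
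e_t(V)-e_t(U)\le d^t(\dim V-\dim U).
\end{equation}
Then $e_{t+1}(V)\le d\,e_t(V)$.
\end{lemma}
\begin{proof}
By \eqref{eq:diff}, the left side of \eqref{eq:hyp} is $\E\rk(V|U+V_I)$. For $t=1$, apply \eqref{eq:hyp} to $U=V_i$ and average over $i$:
\[
e_2(V)\le\E\rk(V|V_i+V_j)\le d\,\E\rk(V|V_i)=d\,e_1(V).
\]

Let $t>1$ and fix an index $i$. Write $e^i_s(U)=\E\rk(U|V_{iI})$, with $I$ a random $s$-tuple. Choose $U$ to maximize $d^{t-1}\dim U-e^i_{t-1}(U)$. Comparing $U$ with its subspaces shows that the family $U\cap V_{iI}$ in $U$ satisfies \eqref{eq:hyp} for $t-1$. By induction,
\[
e^i_t(U)\le d\,e^i_{t-1}(U).
\]
Next we use, in order, the inclusion $V_I\subseteq V_{iI}$, the hypothesis \eqref{eq:hyp}, and the comparison of $U$ with $V$:
\begin{align*}
e^i_t(V)-e^i_t(U)&\le e_t(V)-e_t(U)\\
&\le d^t(\dim V-\dim U)\\
&\le d\,\big[e^i_{t-1}(V)-e^i_{t-1}(U)\big].
\end{align*}
Adding the two bounds gives $e^i_t(V)\le d\,e^i_{t-1}(V)$. Averaging over $i$ completes the induction.
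\end{proof}

\begin{lemma}\label{lem:cut}
Fix $t\ge1$. For every monotone family in $V$ and every $x\ge0$, the function $h_x(U)=x^t\dim U-e_t(U)$ has a largest maximizer $V^x$. These subspaces have two properties.
\begin{enumerate}
\item If $\hat V$ carries a monotone family and $\pi:\hat V\to V$ is linear with $\pi\hat V_I\subseteq V_I$ for all $I$, then $\pi\hat V^x\subseteq V^x$.
\item If $\xi=\frac{t\theta}{(t+1)\eta}$ with $\eta$ uniform on $(0,1]$, then
\begin{align}
\E\big[\dim V-\dim V^\xi\big]&\le\frac{\theta^{-t}}{t+1}\,e_t(V),\label{eq:cut1}\\
\E\,e_{t+1}(V^\xi)&\le\frac{t\,\theta}{t+1}\,e_t(V).\label{eq:cut2}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\pi$ be as in the first property, and let $x\le x'$. Hats denote quantities of $\hat V$. Let $\hat U$ maximize $\hat h_x$ and let $U$ maximize $h_{x'}$. Put $U^+=U+\pi\hat U$ and $\hat U^-=\hat U\cap\pi^{-1}U$. Then $\pi$ induces an isomorphism $\hat U/\hat U^-\to U^+/U$, and it maps $\hat U\cap\hat V_I$ into $U^+\cap V_I$. By \eqref{eq:diff} and the maximality of $\hat U$,
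\begin{align*}
e_t(U^+)-e_t(U)&\le\hat e_t(\hat U)-\hat e_t(\hat U^-)\\
&\le x^t\dim(U^+/U).
\end{align*}
Since $x\le x'$, the subspace $U^+$ also maximizes $h_{x'}$.

Taking $\pi$ to be the identity shows that maximizers are closed under sums, so $V^x$ exists, and that $V^x\subseteq V^{x'}$. Taking a general $\pi$ with $x=x'$ gives the first property.

By \eqref{eq:diff}, $V^x=V$ for $x\ge1$. Let $0=U_0\subsetneq\dots\subsetneq U_b=V$ consist of $0$ and all the values of $V^x$. Put
\[
m_j=\dim(U_j/U_{j-1}),\qquad d_j=\inf\{x\ge0:V^x\supseteq U_j\}.
\]
Both $U_{j-1}$ and $U_j$ maximize $h_{d_j}$, by continuity in $x$ and because $0$ maximizes $h_0$. Hence $V^x\supseteq U_j$ exactly when $x\ge d_j$, and
\[
e_t(U_j)-e_t(U_{j-1})=d_j^t\,m_j .
\]
In particular $e_t(V)=\sum_jd_j^tm_j$.

Equip $U_j/U_{j-1}$ with the images of the spaces $U_j\cap V_I$. For $U_{j-1}\subseteq U\subseteq U_j$, the function $e_s$ of this family takes the value $e_s(U)-e_s(U_{j-1})$ at $U/U_{j-1}$. Since $U_j$ maximizes $h_{d_j}$, the family satisfies \eqref{eq:hyp} with $d=d_j$. Lemma~\ref{lem:KK} gives
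\[
e_{t+1}(U_j)-e_{t+1}(U_{j-1})\le d_j^{t+1}m_j .
\]
Consequently
\begin{align*}
\E\big[\dim V-\dim V^\xi\big]&=\sum_jm_j\Pr[\xi<d_j],\\
\E\,e_{t+1}(V^\xi)&\le\sum_jm_jd_j^{t+1}\Pr[\xi\ge d_j].
\end{align*}
Terms with $d_j=0$ vanish. For $d>0$ we have $\Pr[\xi\ge d]=\min\{1,\frac{t\theta}{(t+1)d}\}$, which gives \eqref{eq:cut2}. The arithmetic--geometric mean inequality gives
\[
\frac{(d/\theta)^t+t\,(\theta/d)}{t+1}\ge1 .
\]
So $\Pr[\xi<d]\le(d/\theta)^t/(t+1)$, which gives \eqref{eq:cut1}.
\end{proof}

\begin{lemma}\label{lem:raise}
If a $(c,p)$-selector meets $\Psi$ at level $t\ge1$, then some $(c,p)$-selector meets $\Psi$ at level $t+1$.
\end{lemma}
\begin{proof}
For each $X$ and $(C,B,\omega)$, consider the monotone family
\[
V=Y(X)/X_C,\qquad V_I=\big(Y(X)\cap X_{CI}\big)/X_C .
\]
For $X_C\subseteq Y'\subseteq Y(X)$ we have $e_s(Y'/X_C)=\E\rk(Y'|X_{CI})$, with $I$ a random $s$-tuple.

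Add an independent $\xi$ as in Lemma~\ref{lem:cut} to the seed, and define $Y'(X)$ by $Y'(X)/X_C=V^\xi$. A quotient map $\hat X\to X$ induces a map $\hat V\to V$ that sends $\hat V_I$ into $V_I$. By the first property in Lemma~\ref{lem:cut}, $Y'$ is a selector.

Averaging \eqref{eq:cut1} and \eqref{eq:cut2} over $(C,B,\omega)$ shows that its functions $u'$ and $v'_{t+1}$ satisfy
\begin{align*}
u'(\hat X)&\le u(\hat X)+\tfrac{1}{t+1}\theta^{-t}v_t(\hat X),\\
\theta^{-t-1}v'_{t+1}(X)&\le\tfrac{t}{t+1}\theta^{-t}v_t(X).
\end{align*}
The sum of the right sides is
\[
\tfrac1{t+1}\big[u(\hat X)+\theta^{-t}v_t(\hat X)\big]+\tfrac t{t+1}\big[u(\hat X)+\theta^{-t}v_t(X)\big].
\]
Each bracket is at most $\Psi(\hat X)$, by \eqref{eq:meets} applied to the identity map of $\hat X$ and to $\hat X\to X$ respectively.
\end{proof}

\end{document}
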